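\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Federated Matrix Completion with Any Fraction of Byzantine Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of a rank-$r$, $\mu$-incoherent rating matrix whose rows belong to $h$ honest clients. Each of them observes each of $n$ items with probability $p$, while $b$ further clients, of unknown identity, send arbitrary messages. We give a polynomial-time protocol with polylogarithmically many rounds that works at the sampling rate $p=\widetilde O(\mu r/\min\{h,n\})$, which is needed even without an attack. The server withholds $\widetilde O(b\mu r/(ph))$ items, and every honest client recovers its row on all other items to accuracy $\epsilon$. Integer ratings are recovered exactly. Here $\widetilde O$ hides powers of the logarithm of the dimensions and of $1/\epsilon$. We need no honest majority, no random model for the factors, and no bound on the condition number. A lower bound shows that the number of withheld items is optimal up to logarithmic factors for every $b$. In particular, for square matrices, $\widetilde O(\mu r)$ ratings per client suffice to serve every honest client on $99\%$ of the items even if $99\%$ of the clients are Byzantine.
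\end{abstract}

\section{Introduction}

Recommendation systems predict missing ratings by pooling the data of many users. The same pooling exposes them to manipulation, since anyone who can open accounts can submit invented ratings \cite{lam}.

In the classical model, each entry of a matrix $M\in\R^{h\times n}$ of rank $r$ is revealed with probability $p$. If $M$ is $\mu$-incoherent, it can be completed efficiently once $p$ exceeds $\mu r/\min\{h,n\}$ by a logarithmic factor, and this rate is necessary \cite{CR,CT,hariri1}. In the federated version, the rows belong to clients and a server coordinates the computation. Hytla, Nghia, Phan and Rice \cite{source} proposed a linearized ADMM for this setting and bounded the number of rounds needed to approach a stationary point. Their analysis does not address whether the missing ratings are recovered, and it assumes that all clients follow the protocol. With quadratic regularization their server takes a linear average, so a single client can move the shared factor to any value.

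We ask what can be recovered when $b$ of the clients are \emph{Byzantine}, that is, free to send anything. Standard robust aggregation does not answer this question. A client with $\widetilde O(r)$ ratings knows almost nothing about the shared factor. Moreover, one direction of the row space may be used by only a $1/(\mu r)$ fraction of the honest clients, so even a small group of attackers can outvote them. Chen, Xu, Caramanis and Sanghavi \cite{chen} obtained exact recovery when, up to logarithms,
\[
b\lesssim ph/(\mu r)^{3/2},
\]
and showed that full recovery is impossible beyond $b\asymp ph/(\mu r)$. For a square matrix near the minimal sampling rate, both bounds allow at most polylogarithmically many attackers.

We show that this obstruction affects only a few items, which the server can identify. Our protocol, \texttt{FedMC-Byz}, withholds at most
\begin{equation}\label{eq:price}
\widetilde O\Big(\frac{b\,\mu r}{p\,h}\Big)
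\end{equation}
items, and every honest client recovers its row on all the others (Theorem~\ref{thm:main}). The protocol does not try to determine who is honest. It learns a model large enough to contain the honest rows, and limits how much each client can enlarge that model. A client then locates itself in the model using its own ratings.

The bound \eqref{eq:price}, capped at $n$, is optimal up to logarithms for every $b$, even with unlimited computation and communication (Theorem~\ref{thm:lower}). At one end, nothing is withheld when $b$ is below $ph/(\mu r)$ by a polylogarithmic factor. For integer ratings, or for inverse-polynomial accuracy, this removes the $\sqrt{\mu r}$ gap between the bounds of \cite{chen}. At the other end, suppose that only an $\alpha$ fraction of the clients is honest. Then $\widetilde O(\mu r/(\alpha\gamma))$ ratings per client and $\widetilde O(\mu r)$ honest ratings per item suffice to recover all but a $\gamma$ fraction of the items. In this regime the guarantee is also stable under noise (Corollary~\ref{cor:noise}).

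\section{Related Work}

Without attackers, the sample complexity of matrix completion is now known up to constants, both for nuclear norm minimization \cite{hariri1,yan} and for a nonconvex method \cite{hariri2}; see also \cite{cai}. Abbasi and Vaswani \cite{abbasi} proved recovery for a federated algorithm. Kelner, Li, Liu, Sidford and Tian \cite{kelner} developed the strategy of completing most of a matrix, setting aside rows and columns with large residuals, and repairing these afterwards. We follow that strategy, with different progress and repair steps.

The closest work is \cite{chen}, discussed above. Within its range of $b$, it recovers real entries exactly, identifies the corrupted users, and has fewer logarithmic factors than our result. Klopp, Lounici and Tsybakov \cite{klopp} allow more corruption, but their error contains a term proportional to the corrupted fraction. Results for entrywise corruption, such as \cite{CGJ}, require every row to be mostly correct. Byzantine-robust federated methods for low-rank and representation learning \cite{singh,toso} use robust aggregation and an honest majority.

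Learning with an honest minority has been studied through list decoding and small amounts of trusted data \cite{CSV,SVC}, and in interactive recommendation for users with similar tastes \cite{alon}. The idea that a client can use its own data to choose among the alternatives comes from these works. Limiting the influence of each rater was proposed in \cite{resnick}. Subspace recovery with a majority of outliers was studied for fully observed vectors in \cite{HM,BK}.

We also use several established tools: matrix multiplicative weights \cite{TRW,AK}, applied to robust estimation in \cite{DHL}; deletion of points of high leverage \cite{DV}; spectral reweighting \cite{DKK}; and median selection among independent regressions \cite{HS}. The main new step is Lemma~\ref{lem:search}. There, one trace potential pays both for new model dimensions and for withheld items, and operator monotonicity prevents the attackers from hiding an honest direction.

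\section{Notations and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^TAx$. The $i$-th row of $Z$ is the row vector $Z_i$. A set of clients as a subscript selects rows, and a set of items selects columns. The compression of a symmetric operator to a subspace is the operator on that subspace with the same quadratic form. The letter $C$ denotes absolute constants whose value may change.

\begin{lemma}\label{lem:conc}
Let $L>0$.
\begin{enumerate}[label={\rm(\alph*)}]
\item A sum of independent variables in $[0,u]$ with total mean $\omega$ lies in $[\omega/2-uL,\,2\omega+uL]$, except with probability $2e^{-L}$.
\item Let $Z^{(k)}$ be independent centered $d_1\times d_2$ matrices of norm at most $u$. Suppose that $\sum_k\mathbb E Z^{(k)}Z^{(k)T}$ and $\sum_k\mathbb E Z^{(k)T}Z^{(k)}$ have norm at most $v$. Then $\|\sum_k Z^{(k)}\|\le\sqrt{2vL}+uL$, except with probability $(d_1+d_2)e^{-L}$. For vectors one can take $v=\sum_k\mathbb E\|Z^{(k)}\|^2$.
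\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Chernoff bound with parameters $\pm1/u$. Part (b) is the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $\Lambda$ be symmetric and $G\succeq G'\succeq0$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\tr e^{\Lambda+\log(I+G)}\le\tr e^\Lambda+\tr(e^\Lambda G)$.
\item If $\|G'\|\le16$, then $\log(I+G)\succeq G'/6$.
\item If $v$ is a unit vector and $\Lambda'$ is the compression of $\Lambda$ to $v^\perp$, then $\tr e^{\Lambda'}\le\tr e^\Lambda-v^Te^\Lambda v$.
\item If each column of $Z$ has at most $k$ nonzero entries, then $\|Z\|^2\le k\max_i\|Z_i\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Golden--Thompson inequality. Part (b) follows from operator monotonicity of the logarithm and $\log(1+y)\ge y/6$ on $[0,16]$. See \cite{bhatia} for both facts. For (c), sum Jensen's inequality $e^{x^T\Lambda x}\le x^Te^\Lambda x$ over an orthonormal eigenbasis of $\Lambda'$. For (d), Cauchy--Schwarz in each column gives $\|Z^Tx\|^2\le k\sum_{i,j}Z_{ij}^2x_i^2$.
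\end{proof}

\section{Algorithm Description and Convergence Analysis}

\subsection{Algorithm Description}

There are $m=h+b$ clients and $n$ items. The honest clients form an unknown fixed set $\cH$ with $|\cH|\ge h$, and their true ratings form a matrix $M\in\R^{\cH\times n}$. A party holding several rows counts as several clients. Given $\mu,r\ge1$ and $0<\epsilon\le1/2$, put
\begin{equation}\label{eq:param}
\begin{gathered}
N=m+n,\qquad a=\frac{\mu r}{h},\qquad a'=\frac{\mu r}{n},\qquad L=\lceil200\log(N/\epsilon)\rceil,\\
q=\frac{p}{L^4},\qquad \kappa=\frac{c_0}{L^4},\qquad \ell=\frac{\kappa q}{L}=\frac{c_0p}{L^9},
\end{gathered}
\end{equation}
where $c_0$ is a small absolute constant.

Each client first splits its observed items into $L^4$ \emph{batches}. It thins its sample to rate $1-(1-q)^{L^4}\le p$. For each remaining item it draws $L^4$ Bernoulli$(q)$ membership bits, conditioned on not all being zero. The batches are then independent Bernoulli$(q)$ samples. Each is used at most once.

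The protocol runs in stages. At the start of a stage, a set $J$ of items is finished, and client $i$ holds an estimate $X_i$ of its row on $J$. The stage works on $K_0=[n]\setminus J$ with a target accuracy $\delta$. The server maintains a set $K\subseteq K_0$ of active items, a matrix $\Phi\in\R^{J\times K_0}$, and a subspace $\cS\subseteq\R^K\subseteq\R^{K_0}$ with orthogonal projection $Q$. Define
\[
Y=M_{K_0}-X_{\cH}\Phi,\qquad E=YQ,\qquad d=|K|-\dim\cS .
\]
An honest client knows $Y_{ij}$ whenever it observes $M_{ij}$. If $E$ is small, then on $K$ the rows of $Y$ lie near the orthogonal complement of $\cS$ in $\R^K$, a known space of dimension $d$.

The server shrinks $\cS$ in two ways. To \emph{cut} a unit vector $v\in\cS$ is to replace $\cS$ by $\cS\cap v^\perp$, which increases $d$ by one. To \emph{discard} an item $j$ is to remove it from $K$ and replace $\cS$ by $\cS\cap e_j^\perp$, which does not increase $d$. Neither operation increases $\|E\|$, $\|E\|_F$ or any $\|E_i\|$.

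A stage passes through decreasing scales $s$, with
\[
\rho=160\sqrt a\,s,\qquad t=\rho\sqrt{q/L},\qquad \lambda=s^2/N^2,\qquad \tau=\delta^2/N^{12}.
\]
It uses the following procedures. The current $K$ is always public.

\paragraph{\textsc{Fit}.}
The server takes a matrix $B$ whose columns are an orthonormal basis of the orthogonal complement of $\cS$ in $\R^K$. Let $\beta_j^T$ be its rows, and let $\Sigma=\tau I+\sum_{j\in K}\beta_j\beta_j^T$. While some $j\in K$ has $\beta_j^T\Sigma^{-1}\beta_j>\ell$, the server discards $j$ and recomputes $\Sigma$, keeping $B$ fixed. It then broadcasts $B$ and $\Phi$. For each of $4L$ fresh batches $S$, client $i$ computes the candidate
\[
\theta_S=\argmin_\theta\ \tau\|\theta\|^2+\frac1q\sum_{j\in S\cap K}(Y_{ij}-\beta_j^T\theta)^2 .
\]
Among the $\|\cdot\|_\Sigma$-balls that are centered at a candidate and contain more than half of the candidates, it takes a smallest one, with center $\theta_i$. Its predictions are $\widehat M_{ij}=(X_i\Phi)_j+\beta_j^T\theta_i$ for $j\in K$. We write $R=M-\widehat M$ for the honest residuals, with the columns outside the current $K$ set to zero.

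\paragraph{\textsc{Probe}.}
Let $\widetilde R_{ij}$ be $R_{ij}$ clipped to $[-t,t]$. Client $i$ takes a fresh batch $S$ and sends the row $D_i$ with entries $D_{ij}=q^{-1}\mathbf 1_{j\in S}\widetilde R_{ij}$. The server sets missing messages, and all entries outside $K$, to zero.

\paragraph{\textsc{Screen}.}
The server runs one probe and sets to zero each message with $\|D_i\|^2>3\rho^2/q$. It then discards every item $j$ with $\sum_iD_{ij}^2>\ell s^2/q$.

\paragraph{\textsc{Regress}.}
This step does nothing if $J=\emptyset$. Otherwise the clients send $X_i$. Let $X$ consist of the rows currently retained, initially all of them, and let $A=\lambda I+X^TX$. While some retained row has $X_iA^{-1}X_i^T>4a$, the server deletes it for this call and recomputes $A$. It runs one probe with the retained clients and finds a feasible point, with value within $1$ of the optimum, of the semidefinite program
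\begin{equation}\label{eq:sdp}
\max\ \sum_iw_i\quad\text{subject to}\quad 0\le w_i\le1,\qquad QD^TWDQ\preceq4s^2I,\qquad W=\diag(w).
\end{equation}
It then sets $\Phi\leftarrow\Phi+A^{-1}X^TWDQ$.

\paragraph{\textsc{Search}.}
The server keeps a symmetric operator $\Lambda$ on $\cS$, initially $-(2\log N)I$. Let $\Gamma$ be $e^\Lambda$ on $\cS$ and zero on $\cS^\perp$. The following steps are repeated $L$ times.
\begin{enumerate}[label={\rm(\roman*)}]
\item Run a probe and set to zero each message with $D_i\Gamma D_i^T>4\rho^2$.
\item Set $\Lambda\leftarrow\Lambda+\log(I+G)$, where $G=s^{-2}QD^TDQ$ acts on $\cS$.
\item While $\Gamma$ has an eigenvalue above $1$ or a diagonal entry $\Gamma_{jj}>\ell$, cut a corresponding eigenvector or discard $j$, respectively. After each such operation, compress $\Lambda$ to the new $\cS$.
\end{enumerate}

The roles of the last two procedures differ. \textsc{Search} reduces the operator norm of $E$, at a cost in items that depends on $\|E\|_F^2/s^2$. \textsc{Regress} uses the finished items to keep that ratio small.

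\begin{algorithm}[ht]
\caption{\texttt{FedMC-Byz}}\label{alg}
\DontPrintSemicolon
$J\leftarrow\emptyset$, \ $k_*\leftarrow\lceil\log_2n\rceil+2$\;
\For{$k=1,\dots,k_*$}{
$\delta\leftarrow\delta_k:=\epsilon N^{-7(k_*+1-k)}$, \ $K\leftarrow K_0:=[n]\setminus J$, \ $\cS\leftarrow\R^{K}$, \ $\Phi\leftarrow0$, \ $s\leftarrow N$\;
\While{$s>\delta/N^2$}{
\textsc{Fit}, \textsc{Screen}, \textsc{Regress}\;
\textsc{Fit}, \textsc{Screen}, \textsc{Search}\;
$s\leftarrow s/2$\;}
\textsc{Fit}. Each client appends its predictions on $K$ to $X_i$, and $J\leftarrow J\cup K$\;}
The server outputs $J$ and withholds the other items. Client $i$ outputs $X_i$\;
\end{algorithm}

By \eqref{eq:param}, there are at most $L/20$ stages, each has at most $L^2$ scales, and $\log(1+1/\tau)\le L^2$. A scale uses at most $10L$ batches, so $L^4$ batches suffice.

\subsection{Convergence Analysis}

\begin{assumption}\label{ass:matrix}
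The matrix $M$ has rank at most $r$. The orthogonal projections onto its column space and its row space have diagonal entries at most $a=\mu r/h$ and $a'=\mu r/n$, respectively.
\end{assumption}

\begin{assumption}\label{ass:sample}
Each entry of $M$ is observed by its owner independently with probability $p$. The Byzantine clients may collude. Their messages are arbitrary functions of $M$, of $\cH$, of all messages sent so far, including the honest messages of the current round, and of randomness independent of the honest samples and their splitting.
\end{assumption}

\begin{remark}
The clients could instead upload their ratings once and let the server simulate the protocol. Our results therefore also cover the centralized problem in which $b$ users submit arbitrary values at arbitrary positions, independently of the honest sampling pattern.
\end{remark}

In this subsection we normalize by a known bound so that $\|M\|\le1$, and we suppose that
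\begin{equation}\label{eq:p}
p\ge C_0L^{20}\max\{a,a'\}
\end{equation}
for a large absolute constant $C_0$, chosen after $c_0$. Since $a\ge1/N$, this gives $N\ge C_0L^{20}$. It also gives $160^2a\le\ell$, that is, $\rho^2\le\ell s^2$.

A fresh batch is independent of everything computed before it is used. We say that a statement holds \emph{with high probability} (w.h.p.) if, conditionally on that history, it fails with probability at most $N^4e^{-L}$. A run involves at most $N$ such statements. Hence all of them hold with probability at least $1-N^{-10}$, and in each proof we assume the earlier ones.

Fix a number $\nu\ge(b+L)a$, which is used only in the analysis. Call the state \emph{regular} at scale $s$ if
\begin{equation}\label{eq:regular}
\|E\|\le3s,\qquad \max_i\|E_i\|\le4\sqrt a\,s,\qquad \|E\|_F\le\sqrt\nu\,s,\qquad \sqrt\tau\,\|Y\|_F\le\sqrt a\,s.
\end{equation}
The constants $C$ in the next three lemmas do not depend on $c_0$ or $C_0$.

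\begin{lemma}\label{lem:fit}
\textsc{Fit} discards at most $dL^2/\ell$ items. Afterwards $RQ=E$ for as long as $\Phi$ is unchanged. If it starts in a regular state, then w.h.p.
\[
\max_i\|R_i\|\le\rho\qquad\text{and}\qquad\|R\|_F\le43\sqrt\nu\,s .
\]
\end{lemma}

\begin{proof}
Discarding $j$ multiplies $\det\Sigma$ by $1-\beta_j^T\Sigma^{-1}\beta_j<e^{-\ell}$. The determinant starts at $(1+\tau)^d$ and never falls below $\tau^d$, which gives the count. Any vector in a later $\cS$ is supported on the active items and is orthogonal to the columns of $B$. Thus $RQ=YQ$.

Fix $i\in\cH$. On the items active at the start, write $Y_i^T=B\theta+y$, where $y=E_i^T$ and $\|\theta\|\le\|Y_i\|$. Put $\Sigma_S=\tau I+q^{-1}\sum_{j\in S\cap K}\beta_j\beta_j^T$ and $g_S=q^{-1}\sum_{j\in S\cap K}y_j\beta_j$. Then
\[
\theta_S-\theta=\Sigma_S^{-1}(g_S-\tau\theta).
\]
Apply Lemma~\ref{lem:conc}(b) to $\Sigma^{-1/2}\Sigma_S\Sigma^{-1/2}-I$ with $u=v=\ell/q$. Since $L\ell/q=\kappa$ is small, $\Sigma_S\succeq\Sigma/2$ w.h.p. The mean of $g_S$ has $\Sigma^{-1}$-norm at most $\|y\|$, so
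\[
\mathbb E\|g_S\|_{\Sigma^{-1}}^2\le(1+\ell/q)\|y\|^2\le2\|y\|^2.
\]
By Markov's inequality, with probability at least $0.9$ we have
\[
\|\theta_S-\theta\|_\Sigma\le r_0:=12\|y\|+2\sqrt\tau\,\|Y_i\|.
\]
By Hoeffding's inequality, this holds for more than half of the $4L$ candidates, except with probability $e^{-L}$. The selected ball then has radius at most $2r_0$ and contains one of these candidates. Hence $\|\theta_i-\theta\|_\Sigma\le3r_0$ and $\|R_i\|\le37\|y\|+6\sqrt\tau\|Y_i\|$. Both bounds now follow from \eqref{eq:regular}.
\end{proof}

\begin{lemma}\label{lem:screen}
Suppose that \textsc{Screen} follows a \textsc{Fit} that started in a regular state. Then w.h.p.\ it discards at most $C\nu/\ell$ items, and each later probe before the next \textsc{Fit} satisfies
\begin{equation}\label{eq:op}
\|D_{\cH}-R\|\le s/4 .
\end{equation}
Moreover, if $\Theta$ is determined before that probe and has rows of norm at most $2\sqrt a$, then w.h.p.
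\begin{equation}\label{eq:fro}
\|\Theta^T(D_{\cH}-R)\|_F\le C\sqrt{\kappa\nu}\,s .
\end{equation}
\end{lemma}

\begin{proof}
For honest $i$, the variables $D_{ij}^2$ are independent, have means $\widetilde R_{ij}^2/q$, and are at most $t^2/q^2=\rho^2/(qL)$. We apply Lemma~\ref{lem:conc}(a) to their row sums, their total, and their column sums.

The row sums are at most $3\rho^2/q$, so no honest message is rejected. The accepted messages have total squared norm at most
\[
(2\|R\|_F^2+\rho^2+3b\rho^2)/q\le C\nu s^2/q,
\]
which bounds the number of discards. Finally, Byzantine messages can only increase a column sum. So every surviving item satisfies
\begin{equation}\label{eq:col}
\|\widetilde Re_j\|^2\le2\ell s^2+2\rho^2\le4\ell s^2 .
\end{equation}

By \eqref{eq:col}, each column of $R-\widetilde R$ has at most $k=4\ell s^2/t^2=4\kappa s^2/\rho^2$ nonzero entries. Lemma~\ref{lem:matrix}(d), and Cauchy--Schwarz in each column, give
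\[
\|R-\widetilde R\|^2\le4\kappa s^2,\qquad \|\Theta^T(R-\widetilde R)\|_F^2\le4ak\|R\|_F^2\le C\kappa\nu s^2 .
\]

In a later probe, $D_{\cH}-\widetilde R$ has independent centered entries. Lemma~\ref{lem:conc}(b) applies with $v=4\ell s^2/q$ and $u=t/q\le s\sqrt{\ell/(qL)}$, and yields $\|D_{\cH}-\widetilde R\|\le C\sqrt\kappa\,s$. This proves \eqref{eq:op} for small $c_0$. Next view $\Theta^T(D_{\cH}-\widetilde R)$ as a vector. The same lemma, with $v=4a\|R\|_F^2/q$ and $u=2\sqrt a\,t/q$, bounds its norm by
\[
C\sqrt{La/q}\,(\|R\|_F+\rho)\le C\sqrt{\kappa\nu}\,s.
\]
This proves \eqref{eq:fro}.
\end{proof}

The next lemma is the reason that no honest majority is needed.

\begin{lemma}\label{lem:search}
Suppose that \textsc{Fit}, \textsc{Screen} and \textsc{Search} are run from a regular state. Then w.h.p.\ \textsc{Search} makes at most $CL\nu$ cuts and at most $CL\nu/\ell$ discards, and it ends with $\|E\|\le s/2$.
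\end{lemma}

\begin{proof}
Before each probe we have $\Gamma\preceq I$ and $\max_j\Gamma_{jj}\le\ell$. For honest $i$, the vector $D_i\Gamma^{1/2}$ has a mean of norm at most $\|R_i\|\le\rho$. Its centered summands have total variance at most $\ell\|R_i\|^2/q$ and norms at most $t\sqrt\ell/q$. By Lemma~\ref{lem:conc}(b), its deviation from the mean is at most $C\sqrt\kappa\,\rho\le\rho$. Hence all honest messages are accepted.

After step (i), each $D_i\Gamma D_i^T$ lies in $[0,4\rho^2]$. For honest $i$ these variables are independent, with means at most $2\|R_i\|^2$. Lemma~\ref{lem:conc}(a) gives
\[
\tr(\Gamma G)\le s^{-2}\big(4\|R\|_F^2+4L\rho^2+4b\rho^2\big)\le C\nu .
\]
By Lemma~\ref{lem:matrix}(a), step (ii) therefore raises $\tr\Gamma$ by at most $C\nu$. By Lemma~\ref{lem:matrix}(c), a cut lowers $\tr\Gamma$ by more than $1$. Discarding $j$ removes the direction $v=Qe_j/\|Qe_j\|$ from $\cS$, and so lowers $\tr\Gamma$ by at least $v^T\Gamma v\ge\Gamma_{jj}>\ell$. The trace is nonnegative and starts at no more than $n/N^2\le\nu$. This proves both counts.

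Let $D^{(1)},\dots,D^{(L)}$ be the probes. Each $G$ dominates its honest part $G'=s^{-2}QD_{\cH}^TD_{\cH}Q$. By \eqref{eq:op} and $RQ=E$, we have $\|G'\|\le16$. Take any unit vector $x$ in the final $\cS$. Compressions do not change $x^T\Lambda x$, and the final $\Lambda$ is negative semidefinite. Lemma~\ref{lem:matrix}(b) thus gives
\[
0\ge x^T\Lambda x\ge-2\log N+\frac1{6s^2}\sum_{l=1}^L\|D^{(l)}_{\cH}x\|^2 .
\]
Since $L\ge200\log N$, some $l$ has $\|D^{(l)}_{\cH}x\|\le s/4$. By \eqref{eq:op}, $\|Ex\|=\|Rx\|\le s/2$.
\end{proof}

When few items remain, the finished items explain all but a few of their directions.

\begin{lemma}\label{lem:split}
Let $K_0=[n]\setminus J$ and $r'=2a'|K_0|$. Then $M_{K_0}=M_J\Phi_*+M'$ with $\|\Phi_*\|\le1$ and $\rank M'\le r'$.
\end{lemma}

\begin{proof}
Write $M=UV$, where the rows of $V$ are an orthonormal basis of the row space of $M$. Then $V_JV_J^T+V_{K_0}V_{K_0}^T=I$. Let $P$ be the spectral projection of $V_{K_0}V_{K_0}^T$ for the eigenvalues above $1/2$. Its rank is at most $2\|V_{K_0}\|_F^2\le r'$. On the range of $I-P$ we have $V_JV_J^T\succeq I/2$. So we can take
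\[
M'=UPV_{K_0},\qquad \Phi_*=V_J^T(V_JV_J^T)^+(I-P)V_{K_0},
\]
and $\|\Phi_*\|\le\sqrt2\cdot2^{-1/2}=1$.
\end{proof}

\begin{lemma}\label{lem:stage}
Suppose that a stage starts with $X_{\cH}=M_J+\Delta$, where $\|\Delta\|\le\delta/N^6$. On the high-probability events above, its final residual satisfies $\|R\|\le\delta$, and the number of items it discards is at most
\[
\frac{CL^{16}}{p}\Big(a'|K_0|+L^4(b+1)a\Big).
\]
\end{lemma}

\begin{proof}
Take $\Phi_*$, $M'$ and $r'$ from Lemma~\ref{lem:split}. Let $\bar Q$ be the projection onto $\cS\cap\ker M'$, and put $\Psi=(\Phi_*-\Phi)\bar Q$. Then
\begin{equation}\label{eq:Psi}
E\bar Q=X_{\cH}\Psi-\Delta\Phi_*\bar Q,\qquad \rank(Q-\bar Q)\le r'.
\end{equation}
Cuts and discards do not increase $\|\Psi\|_F$. Set
\[
\nu=C_2\big(r'+L^4(b+1)a\big),\qquad \zeta=C_1\big(\sqrt{(b+1)a}+\sqrt{\kappa\nu}\big),
\]
where $C_1$ is the larger of $13$ and the constant in \eqref{eq:fro}. Choosing $C_2$ large and $c_0$ small ensures that $\nu\ge(b+L)a$ and
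\begin{equation}\label{eq:close}
(L^2+3)\zeta+3\sqrt{r'}\le\sqrt\nu/2 .
\end{equation}
We prove by induction that after $u$ passes through the inner loop,
\begin{equation}\label{eq:inv}
\|E\|\le s,\qquad\|E\|_F\le\sqrt\nu\,s,\qquad\|\Phi\|\le2Nu,\qquad\|\Psi\|_F\le(u+1)N\zeta .
\end{equation}
For $u=0$ this holds because $s=N$, $a\ge1/N$, and both $\|M\|_F$ and $\|\Phi_*\|_F$ are at most $\sqrt n$.

\medskip\noindent\textbf{Step 1: Regularity.}
Throughout the stage $s\ge\delta/(2N^2)$, so $\sqrt a\,s\ge\delta/(2N^{5/2})$. As long as $\|\Phi\|\le2NL^2$, we have $\|Y\|_F\le N^3$ and
\begin{equation}\label{eq:small}
\max\big\{2\|\Delta\Phi\|,\ N\|\Delta\|,\ \sqrt\tau\,\|Y\|_F\big\}\le\sqrt a\,s .
\end{equation}
The columns of $E+\Delta\Phi Q=(M_{K_0}-M_J\Phi)Q$ lie in the column space of $M$. Assumption~\ref{ass:matrix} therefore gives
\[
\|E_i\|\le\sqrt a\,\|E\|+2\|\Delta\Phi\|.
\]
So the state is regular whenever $\|E\|\le3s$ and $\|E\|_F\le\sqrt\nu s$. In particular it is regular under \eqref{eq:inv}.

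\medskip\noindent\textbf{Step 2: The honest rows in \textsc{Regress}.}
If $J=\emptyset$, the conclusions of this step and the next are trivial. Otherwise let $A_0=\lambda I+X_{\cH}^TX_{\cH}$ and $\Theta_0=X_{\cH}A_0^{-1/2}$. For $i\in\cH$, let $z$ be the projection of $e_i$ onto the column space of $M$. Then $X_i=z^TX_{\cH}+(e_i-z)^T\Delta$, so by \eqref{eq:small},
\[
\|X_iA_0^{-1/2}\|\le\sqrt a+\|\Delta\|/\sqrt\lambda\le2\sqrt a .
\]
While all honest rows are retained we have $A\succeq A_0$. Hence no honest row is ever deleted.

By \eqref{eq:op}, $\|D_{\cH}Q\|\le2s$. So the indicator of $\cH$ is feasible in \eqref{eq:sdp}, and $\sum_{i\in\cH}(1-w_i)\le b+1$. The matrix $\Theta=XA^{-1/2}$ has norm at most $1$ and rows of norm at most $2\sqrt a$. Thus $\|\Theta^TWDQ\|\le2s$. The update therefore changes $\Phi$ by at most $2s/\sqrt\lambda=2N$, and $E$ by at most $2s$, in operator norm.

\medskip\noindent\textbf{Step 3: The update of $\Psi$.}
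Let $F=A_0^{1/2}A^{-1}A_0^{1/2}$. Then $0\preceq F\preceq I$ and
\[
\|I-F\|_F^2\le\tr(I-F)=\tr\big(A^{-1}(A-A_0)\big)\le4ab .
\]
Using $R\bar Q=E\bar Q$ and \eqref{eq:Psi}, we can write $A_0^{1/2}A^{-1}X^TWD\bar Q=\Theta_0^TX_{\cH}\Psi+\Xi$, where
\begin{align*}
\Xi={}&A_0^{1/2}A^{-1/2}\big(\Theta^TWD-\Theta_{\cH}^TD_{\cH}\big)\bar Q+(F-I)\Theta_0^TD_{\cH}\bar Q\\
&+\Theta_0^T(D_{\cH}-R)\bar Q-\Theta_0^T\Delta\Phi_*\bar Q .
\end{align*}
We bound the four terms in Frobenius norm. In the first, $\|A_0^{1/2}A^{-1/2}\|\le1$. The Byzantine rows contribute at most $2\sqrt{ab}\,\|W^{1/2}DQ\|$, and the missing honest weight contributes at most $2\sqrt{a(b+1)}\,\|D_{\cH}Q\|$. So the first term is at most $8\sqrt{(b+1)a}\,s$. The second is at most $4\sqrt{ab}\,s$. The third is bounded by \eqref{eq:fro}, and the fourth is at most $\sqrt n\|\Delta\|\le\sqrt a\,s$. Hence $\|\Xi\|_F\le\zeta s$.

The new value of $\Psi$ is
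\[
\Psi^+=\Psi-A_0^{-1}X_{\cH}^TX_{\cH}\Psi-A_0^{-1/2}\Xi=\lambda A_0^{-1}\Psi-A_0^{-1/2}\Xi .
\]
Since $\sqrt\lambda=s/N$, it follows that
\[
\|\Psi^+\|_F\le\|\Psi\|_F+N\zeta\le(u+2)N\zeta,\qquad
\|X_{\cH}\Psi^+\|_F\le\sqrt\lambda\,\|\Psi\|_F+\zeta s\le(u+2)\zeta s .
\]

\medskip\noindent\textbf{Step 4: Closing the induction.}
After \textsc{Regress} we have $\|E\|\le3s$. By \eqref{eq:Psi} and \eqref{eq:close}, we also have
\[
\|E\|_F\le(u+2)\zeta s+\sqrt a\,s+3\sqrt{r'}\,s\le\sqrt\nu\,s/2 .
\]
The state is again regular, so by Lemma~\ref{lem:search} the pass ends with $\|E\|\le s/2$. Halving $s$ gives \eqref{eq:inv} for $u+1$.

The last \textsc{Fit} starts in a regular state with $s\le\delta/N^2$, so $\|R\|\le\sqrt m\,\rho\le\delta$. There are at most $CL^3\nu$ cuts in the stage, so $d\le CL^3\nu$ throughout. The at most $2L^2+1$ calls of \textsc{Fit} therefore discard at most $CL^7\nu/\ell$ items. The calls of \textsc{Screen} and \textsc{Search} discard at most $CL^3\nu/\ell$. Substituting $\nu$ and $\ell$ completes the proof.
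\end{proof}

We can now prove the main result. Running time refers to real arithmetic, with spectral decompositions counted as polynomial-time operations.

\begin{theorem}[Recovery with Byzantine clients]\label{thm:main}
Suppose that Assumptions~\ref{ass:matrix} and~\ref{ass:sample} hold, that $\|M\|\le1$, and that
\[
p\ge C_0L^{20}\frac{\mu r}{\min\{h,n\}},\qquad L=\lceil200\log(N/\epsilon)\rceil .
\]
For every $b\ge0$, Algorithm~\ref{alg} runs in polynomial time and uses $O(L^4)$ rounds. With probability at least $1-N^{-10}$, its output satisfies
\[
\|X_{\cH}-M_J\|\le\epsilon\qquad\text{and}\qquad n-|J|\le CL^{20}\,\frac{b\,\mu r}{p\,h}.
\]
In particular, no item is withheld if $b<ph/(CL^{20}\mu r)$.
\end{theorem}

\begin{proof}
If the first $k$ stages meet their targets, then $\|X_{\cH}-M_J\|\le\delta_1+\dots+\delta_k\le2\delta_k$. This is at most $\delta_{k+1}/N^6$ for $k<k_*$, and at most $\epsilon$ for $k=k_*$. So Lemma~\ref{lem:stage} applies to every stage, and the error bound follows.

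Let $n_k$ be the number of unfinished items after stage $k$, with $n_0=n$. Lemma~\ref{lem:stage} and \eqref{eq:p} give
\[
n_{k+1}\le\frac{n_k}{2}+\frac18+CL^{20}\frac{ba}{p}.
\]
Hence $n_{k_*}\le1/2+2CL^{20}ba/p$. Since $n_{k_*}$ is a nonnegative integer, it is at most $4CL^{20}ba/p$.

There are at most $L^4$ probes and calls of \textsc{Fit}, each needing a bounded number of rounds. Every loop inside a procedure that cuts, discards or deletes has at most $N$ iterations, and \eqref{eq:sdp} is solved only to additive error $1$.
\end{proof}

\begin{corollary}[Exact recovery]\label{cor:exact}
Replace the condition $\|M\|\le1$ by the condition that $M$ has integer entries of absolute value at most $T$, where $T\ge1$. Then Theorem~\ref{thm:main} holds with $L=O(\log(NT))$, and every honest client recovers its row on $J$ exactly.
\end{corollary}

\begin{proof}
Apply the theorem to $M/(NT)$ with $\epsilon=1/(3NT)$, rescale, and round.
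\end{proof}

\begin{corollary}[Noise]\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, let the honest clients observe entries of $M+Z$, where $Z$ is independent of the sampling. Suppose that $\max_i\|Z_i\|\le\sigma$ and $\sqrt a\,\|Z\|\le\sigma$ for a known $\sigma\in[\epsilon\sqrt a,\sqrt a]$. Run only the first stage, and leave its loop as soon as $s\le4\sigma/\sqrt a$. With probability at least $1-N^{-10}$, at most $CL^{16}m\mu r/(ph)$ items are withheld, and every honest client recovers its row of $M$ on the other items with Euclidean error at most $C\sigma$.
\end{corollary}

\begin{proof}
Here $Y=M+Z$, and every scale used satisfies $\sqrt a\,s\ge2\sigma$. If $\|E\|\le s$, then
\[
\|E_i\|\le\sqrt a\,(s+\|Z\|)+\|Z_i\|\le2\sqrt a\,s,
\]
so the state is regular with $\nu=4ma$. Lemmas~\ref{lem:fit}--\ref{lem:search} use only regularity. They therefore maintain $\|E\|\le s$ from one scale to the next, and the last \textsc{Fit} has row errors at most $\rho+\sigma\le C\sigma$. As in Step 4 above, at most $CL^7\nu/\ell$ items are discarded.
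\end{proof}

\section{A Matching Lower Bound}

The following bound holds even if the Byzantine clients only invent their data and then follow the protocol. It extends the obstruction to full recovery in \cite{chen} to many items. Call an instance \emph{admissible} if it has at most $b$ Byzantine clients, satisfies Assumptions~\ref{ass:matrix} and~\ref{ass:sample}, and $M$ has rank $r$ and entries in $\{0,\pm1\}$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mu\ge4$ and $C\mu r\log N/\min\{h,n\}\le p\le1/2$, where $C$ is a sufficiently large absolute constant. Put
\[
k=\min\Big\{n,\Big\lfloor\frac{b\,\mu r}{8ph}\Big\rfloor\Big\}.
\]
\begin{enumerate}[label={\rm(\alph*)}]
\item Suppose that on every admissible instance, with probability at least $0.9$, a protocol outputs a set $J$ on which all honest predictions are correct. Then on some admissible instance it withholds at least $k/2$ items with probability at least $1/2$.
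\item Suppose that a protocol predicts all entries. Then on some admissible instance, with probability at least $0.4$, at least $\frac12\min\{k,\,r\lfloor1/(2p)\rfloor\}$ items are predicted wrongly by some honest client.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $k\ge1$, which implies $b\ge C\log N$. Divide the items into $r$ blocks, each of size at least $\lfloor n/r\rfloor$, and let $\pi=4/(\mu r)$. An \emph{ordinary} client has each type $1,\dots,r$ with probability $\pi$, and its row is the indicator of the corresponding block. With the remaining probability its row is zero. Its sample is Bernoulli$(p)$. It \emph{meets} a set $F$ of items if it observes an item of $F$ in its own block.

Let $\mathcal F$ be a family of nonempty item sets of total size at most $k$, each with at most $1/(2p)$ items per block. Let $z_F\le|F|\pi p$ be the probability that an ordinary client meets $F$, and let $z=\sum_{F\in\mathcal F}z_F\le b/(2h)$. Generate the $m$ clients independently. With probability $1/(1+z)$ a client is ordinary. With probability $z_F/(1+z)$ it is \emph{$F$-special}: it is drawn as an ordinary client conditioned to meet $F$, and its entries in $F$ are then negated. All clients follow the protocol on their data.

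This one execution has several interpretations. In world $0$, the honest clients are the ordinary ones. In world $F$, they are the $F$-special clients together with the ordinary clients that do not meet $F$, and the true rows are the ordinary rows negated on $F$. In every world, each client is honest independently with probability $1/(1+z)$, and the type and sample of an honest client have the ordinary law. So, conditionally on the honest set, its types and the Byzantine data, Assumption~\ref{ass:sample} holds.

If $b\le h$, the expected number of Byzantine clients is at most $2b/3$. If $b>h$, the expected number of honest clients is at least $4h/3$. For each type, the expected number of ordinary clients that do not meet $F$ is at least $h\pi/2=2h/(\mu r)$. By Chernoff bounds, for each $F$ the following holds with probability at least $0.99$: worlds $0$ and $F$ both have at most $b$ Byzantine clients, and each type has at least $h/(\mu r)$ clients that are honest in both.

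On this event both worlds are admissible. Indeed, the nonzero diagonal entries of the two projections in Assumption~\ref{ass:matrix} are the reciprocals of the type counts and of the block sizes. Also, for each $j\in F$, some client is honest in both worlds and has opposite true ratings of $j$ in them. Its prediction for $j$ is wrong in at least one.

For (a), let $\mathcal F$ consist of $k$ singletons $\{j\}$. Each such $j$ belongs to $J$ with probability at most $0.01+0.1+0.1=0.21$. By Markov's inequality, with probability at least $1-0.42-0.01>1/2$, world $0$ is admissible and at least $k/2$ items are withheld. Averaging gives a fixed instance with this property.

For (b), let $\mathcal F$ consist of one set $F$ of size $\min\{k,r\lfloor1/(2p)\rfloor\}$. The blocks are large enough because $pn\ge r$. On the event above, one of the two worlds has at least $|F|/2$ wrongly predicted items. So one world is admissible and has that many with probability at least $0.49$, and averaging again gives a fixed instance.
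\end{proof}

Part (a) matches Corollary~\ref{cor:exact} up to logarithmic factors for every $b$. Part (b) shows that for $b\le h/\mu$ a loss of the same order remains even if the server is not required to name the unreliable items.

\section{Conclusion}

We determined, up to logarithmic factors, how many items $b$ Byzantine clients can make unavailable in federated matrix completion: the answer is $\min\{n,\,b\mu r/(ph)\}$. All other ratings of all honest clients can be recovered in polynomial time and polylogarithmically many rounds, at nearly the sampling rate needed without attackers.

The result is theoretical, and we have not optimized the large power of the logarithm. For real entries the sampling rate and the number of withheld items depend on $\log(1/\epsilon)$, and removing this dependence is open. The attackers are fixed in advance and do not see the unused samples of honest clients. Finally, the protocol gives no privacy guarantee, and it would be useful to know whether the same trade-off can be achieved under differential privacy.

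\end{document}
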